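# THE DE FINETTI THEOREMS OF SMOOTH COMPACT GROUPS ON CONNECTED MANIFOLDS

Claude

*Autonomous unpublished manuscript*

SUMMARY. Consider a process with values in a connected manifold, whose first $n$ terms are invariant in law under a compact group of diffeomorphisms. The groups are nested and contain the permutations, but need not be linear. It is shown that after one change of variable they are made up of orthogonal maps, permutations, and maps of single components. All possible families of extreme points are then listed; on the line there are four. A finite-dimensional family determined by finitely many of the groups must be a normal family, times a fixed uniform distribution. A second theorem needs no smoothness. Suppose sums of i.i.d. real variables are the maximal invariants of such nested compact groups, acting measurably and preserving the law. If the summands have finite variance and a law equivalent to Lebesgue measure on an interval, they are chi-squared up to location and scale. Location mixtures of normals with known variance therefore have no characterization of either kind.

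## 1. Introduction

Let $X_1, X_2,\ldots$ be real random variables, and suppose that for each $n$ the law of the first $n$ is unchanged by rotations. Then the sequence is a mixture of i.i.d. $N(0,\sigma^2)$ sequences: see Schoenberg (1938) and Freedman (1962). If only the rotations fixing $(1,\ldots,1)$ are used, the mixture is over $N(\mu,\sigma^2)$: see Smith (1981). In both cases, symmetry alone produces a parametric model. Which other models can be obtained this way?

Diaconis and Freedman (1984) derive these two results from a theorem on sufficient statistics, which covers many other models too. In their Remark 2.4, they point to two gaps on the side of invariance. They knew no theory telling when the extreme invariant laws form a smooth family of low dimension. They also knew no characterization by groups of the location mixtures of normals with known variance. The present paper settles both matters for compact groups which contain the permutations and act smoothly on the powers of a connected sample space.

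Earlier classifications assume that the groups act linearly. For real variables, Banica, Curran and Speicher (2012) obtain four de Finetti theorems from the "easy" orthogonal groups. Liu (2019) shows, assuming moments, that groups between the permutations and the orthogonal group give no others. Liu (2025) goes on to complex variables, and raises the question of such theorems for non-normal laws. For vectors, see Dawid (1978) and Diaconis, Eaton and Lauritzen (1992); the covariance structures which appear below are those of Andersson (1975). Here no linear structure is given, and the main task is to construct one from the groups.

Let $M$ be a connected $C^\infty$ manifold without boundary: for instance, an open interval, $R^d$, or a sphere. For each $n$, let $G_n$ be a compact Lie group acting smoothly and faithfully on $M^n$. (Any compact group of diffeomorphisms of $M^n$ is a Lie group: Bochner and Montgomery, 1946.) Assume:

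$$G_n \text{ contains the permutations of the } n \text{ coordinates.} \tag{1.1}$$

$$\text{If } g\in G_n, \text{ then } (x_1,\ldots,x_{n+1})\to (g(x_1,\ldots,x_n),x_{n+1}) \text{ is in } G_{n+1}. \tag{1.2}$$

Call $G=(G_n)$ a *symmetry* of $M$. Its *model* $\mathcal E_G$ is the set of probabilities $\nu$ on $M$ such that $\nu^n$ is $G_n$-invariant for every $n$.

A probability on $M^\infty$ which is invariant under all the $G_n$ is exchangeable, and so is a unique mixture of laws $\nu^\infty$ (Hewitt and Savage, 1955). The groups do not change the limiting empirical distribution $\nu$. Conditioning on $\nu$ therefore preserves invariance, as one sees by using a countable dense subset of each $G_n$. So the invariant probabilities are the mixtures of $\nu^\infty$ with $\nu\in\mathcal E_G$, and these $\nu^\infty$ are the extreme points. The problem is to find all the sets $\mathcal E_G$.

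The first theorem describes the groups.

**Theorem 1.1:** *Let $G$ be a symmetry of the connected manifold $M$. There is a diffeomorphism of $M$ onto $V\times Y_1\times\cdots\times Y_r$, where $V$ is a Euclidean space and the $Y_\alpha$ are connected manifolds, with the following property. Write $x_i=(v_i,y_{i1},\ldots,y_{ir})$. For every $n$ and $g\in G_n$:*

(a) *$g$ transforms $(v_1,\ldots,v_n)$ by an orthogonal map of $V^n$, which does not depend on the $y$'s;*

(b) *there are a permutation $\pi$ of the pairs $(i,\alpha)$, and diffeomorphisms $k_{i\alpha}$, such that component $\pi(i,\alpha)$ of $g(x)$ is $k_{i\alpha}(y_{i\alpha})$.*

The cases $V=\{0\}$ and $r=0$ are allowed. The second theorem describes the models. In it, factors which the groups can interchange are identified and collected into powers. Normal laws may be degenerate.

**Theorem 1.2:** *Let $G$ be a symmetry of the connected manifold $M$. Then $M$ is diffeomorphic to a product $V\times Y_1^{m_1}\times\cdots\times Y_s^{m_s}$ in such a way that $\mathcal E_G$ consists exactly of the laws*

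$$N(\mu,\Sigma)\times\rho_1^{m_1}\times\cdots\times\rho_s^{m_s},\qquad \mu\in L,\quad \Sigma\in C,\quad \rho_j \text{ invariant under } K_j. \tag{1.3}$$

*Here $C$ is an algebra of linear maps of $V$, containing the identity and closed under transposition, and $\Sigma$ runs over its symmetric nonnegative definite members. The subspace $L\subset V$ satisfies $CL\subset L$. Each $K_j$ is the union of an increasing sequence of compact Lie groups acting smoothly on $Y_j$.*

*Conversely, every family (1.3) is the model of some symmetry.*

Thus a symmetry can impose only three kinds of restriction on the law of an observation: independence of components, invariance under maps of single components, and normality.

Call $G$ *finitely determined* if, for some $k$, the $G_k$-invariance of $\nu^k$ already implies $\nu\in\mathcal E_G$. The classical examples have this property. Dimension will mean topological dimension, in the weak topology.

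**Corollary 1.1:** *Let $G$ be a symmetry of the connected manifold $M$, with $\mathcal E_G$ nonempty and finite dimensional.*

(a) *In (1.3), each $\rho_j$ ranges over the mixtures of finitely many mutually singular laws.*

(b) *If $G$ is finitely determined, each $Y_j$ is a homogeneous space of a compact group, and $\rho_j$ is its uniform distribution. The only parameters are then $\mu$ and $\Sigma$.*

(c) *If $G$ is finitely determined and $M$ is contractible, then $\mathcal E_G$ is a family of normal laws, after a change of variable.*

Examples are in Section 2. Section 3 drops smoothness and connectedness, and treats one-parameter exponential families by a different method. The results stated above are proved in Section 4.

## 2. Examples and remarks

**Example 2.1:** *The line.* Up to a change of variable, the symmetries of $R$ have exactly four models:

- all laws;
- all laws symmetric about $0$;
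- the laws $N(0,\sigma^2)$;
- the laws $N(\mu,\sigma^2)$.

Indeed, there is room for only one factor in (1.3). If it is $V$, then $L$ is $\{0\}$ or $V$. Suppose it is $Y_1$. A compact group of diffeomorphisms of the line preserves a Riemannian metric, and so has at most two elements. The same is then true of $K_1$. If there is a second element $k$, it is a decreasing involution, and it becomes a change of sign in the variable $x-k(x)$.

The family $N(\theta,1)$ is not on this list, even if degenerate laws are ignored. Its likelihood ratios are one-to-one, while those of the only one-dimensional model on the list are not. The same argument excludes the gamma scale families on $(0,\infty)$. The lognormal family does occur: its groups act by $x_i\to\prod_j x_j^{a_{ij}}$, with $(a_{ij})$ orthogonal and having row sums $1$.

**Example 2.2:** *Vectors.* Let $M=V=R^d$ and $L=\{0\}$. If $C$ consists of all matrices, (1.3) gives the covariance mixtures of Dawid (1978). If $C$ consists of the matrices commuting with an orthogonal complex or quaternionic structure, it gives the complex or quaternionic normals. By Corollary 1.1, finitely determined nonlinear symmetries of $R^d$ give no finite-dimensional models beyond those of linear symmetries, up to a change of variable.

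**Example 2.3:** *The sphere.* The two-dimensional sphere is not a nontrivial product. So every model consists of all the laws invariant under some group, and is convex. In particular, no symmetry has the von Mises–Fisher family as its model.

**Remark 2.1:** Connectedness is needed. Let $M=\{0,1,2\}$, and let $G_n$ consist of all permutations of the set $M^n$ which preserve $x_1+\cdots+x_n$. The model is the curve $\nu(1)^2=\nu(0)\nu(2)$.

**Remark 2.2:** Without some restriction on the groups, the question about normal location mixtures has an easy answer. Let $\Phi$ be the standard normal distribution function. Identify $(0,1)$ with a circle, by a Borel bijection preserving Lebesgue measure. Let the circle act on $R^2$ by rotating $\Phi((x_1-x_2)/\sqrt2)$ and fixing $x_1+x_2$. If $\nu^2$ is invariant, then $X_1-X_2$ is $N(0,2)$, so $\nu$ is $N(\theta,1)$ by Cramér's theorem. The converse is clear. Hence this circle and the permutations generate a group which characterizes the location mixtures.

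The classical examples have a stronger property: for each $n$, the law of the data given the sufficient statistic is uniform on an orbit of a compact group. The next section shows that this cannot be arranged for the normal location family.

**Remark 2.3:** Condition (1.1) excludes proper subgroups of the permutations, such as those which act on row-column exchangeable arrays. Nothing is claimed about them here.

## 3. Real-valued sums as maximal invariants

Let $S$ be any standard Borel space, and let $X_1,X_2,\ldots$ be i.i.d. with values in $S$. Let $h$ be a real Borel function on $S$, and put

$$h_i=h(X_i),\qquad T_n=h_1+\cdots+h_n.$$

Then $T_n$ is sufficient for the exponential family generated by $h$. For de Finetti theorems based on such sums, see Diaconis and Freedman (1990). The question here is whether the conditional laws given $T_n$ come from groups.

For $n=2,3,4$, let $G_n$ be a compact metrizable group with a jointly Borel action on $S^n$. Assume (1.1) and (1.2), with $G_2\subset G_3\subset G_4$ as closed subgroups. Write $dg$ for Haar probability. The condition of interest is that, for $n=2,3,4$ and every bounded Borel $F$,

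$$E\{F(X_1,\ldots,X_n)\mid T_n\}=\int_{G_n}F(g(X_1,\ldots,X_n))\,dg\quad\text{a.s.} \tag{3.1}$$

That is, the groups preserve the law, and $T_n$ is a maximal invariant up to null sets.

**Theorem 3.1:** *Suppose $h_1$ has finite variance, and its law is equivalent to Lebesgue measure on an open interval $I$, bounded or not. If groups as above satisfy (3.1), then $h_1$ is distributed as $a+b\chi^2_m$, for some real $a$, some $b\ne0$, and some positive integer $m$.*

Each $m$ occurs: take $S=R^m$ with the standard normal law, $h(x)=|x|^2$, and the orthogonal groups of $R^{mn}$. The theorem rules out the normal location family, the inverse Gaussian, and the gamma families whose shape is not a multiple of $1/2$. Since $S$ is arbitrary, auxiliary variables do not help.

The idea is to make $h_i$ an eigenfunction of the Laplacian on a compact Lie group. The computation which follows is related to the classification of polynomial diffusions, as in Mazet (1997). It reverses the familiar passage from Brownian motion on a sphere to the Wright–Fisher diffusion.

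Let $p$ be a density of $h_1$, positive on $I$. Let

$$\Omega_t=\{u\in I^4: u_1+\cdots+u_4=t\},$$

a convex open set in the coordinates $u_1,u_2,u_3$. A version $Q_t$ of the law of $(X_1,\ldots,X_4)$ given $T_4=t$ is obtained in two steps. First choose $(h_1,\ldots,h_4)$ in $\Omega_t$ with density proportional to $\prod p(u_i)$. Then choose the $X_i$ independently, from the law of $X_i$ given $h_i$.

If $A\subset\{1,2,3,4\}$ has two or three elements, let $G_A\subset G_4$ be the copy of $G_{|A|}$ acting on the coordinates in $A$. For almost all $t$ with $\Omega_t$ nonempty, $Q_t$ is well defined, $h_1\in L^2(Q_t)$, and the following hold:

$$Q_t \text{ is the image of Haar measure on } G_4 \text{ under } g\to gx^0, \text{ for some } x^0\in S^4. \tag{3.2}$$

$$\text{The } G_A\text{-invariant members of } L^2(Q_t) \text{ are the functions of } (X_i: i\notin A). \tag{3.3}$$

For (3.2), apply (3.1) to the indicators of a countable generating field. For (3.3), note that by (3.1) and Fubini's theorem, the $G_A$-average of each such indicator is a.s. a function of $T_4$ and $(X_i:i\notin A)$. Fix $T_4=t$, and extend by linearity and continuity in $L^2(Q_t)$. The other inclusion is trivial. Call such a $t$ *good*, and fix one. The three lemmas refer to $Q_t$.

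**Lemma 3.1:** *Let $\phi$ be a real Borel function on $S$. If $\sum\phi(X_i)$ is a.s. a function of $(h_1,\ldots,h_4)$, then $\phi(X_i)=\psi(h_i)$ a.s. for some Borel $\psi$. If the sum is a.s. constant, $\psi$ can be taken affine.*

*Proof:* Given the $h_i$, the terms are independent and have a constant sum. So each is constant. This proves the first assertion.

Suppose $\sum\psi(u_i)$ is constant a.e. on $\Omega_t$. Take a small box in the coordinates $(u_1,u_2,u_3)$. If $K$ is large, then for each $u_1$ in the box there is a set of $(u_2,u_3)$ of positive measure on which $|\psi(u_2)|$, $|\psi(u_3)|$ and $|\psi(u_4)|$ are at most $K$. Hence $\psi$ is locally essentially bounded. Now apply $\partial^2/\partial u_1\partial u_2$ in the sense of distributions, to get $\psi''=0$. □

The stabilizer $H$ of $x^0$ is closed (Varadarajan, 1963). Random variables under $Q_t$ may therefore be identified with right-$H$-invariant functions on $G_4$, and the group acts on them by left translation.

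**Lemma 3.2:** *The $h_i$ agree a.e. with smooth functions on a compact Lie quotient $\bar G$ of $G_4$. For a bi-invariant metric on $\bar G$, with Laplacian $\Delta$, there is a constant $\lambda>0$ such that*

$$\Delta h_i=-\lambda(h_i-t/4).$$

*The range of $(h_1,\ldots,h_4)$ on $\bar G$ is the closure of $\Omega_t$. In particular, $\Omega_t$ is bounded.*

*Proof:* Let $\tau_i$ transpose coordinates $1$ and $i$, with $\tau_1$ the identity. Consider the $F\in L^2(Q_t)$ which are $G_{\{2,3,4\}}$-invariant and satisfy $\sum_i F\circ\tau_i=0$. By (3.3) and Lemma 3.1, these are just the multiples of $h_1-t/4$.

Any bounded operator commuting with $G_4$ preserves this one-dimensional space. This applies to the projections onto the isotypic components of $L^2(G_4/H)$. So $h_1-t/4$ lies in a single component, as do its translates $h_i-t/4$. By the Peter–Weyl theorem, the component is finite dimensional and consists of matrix coefficients. Let $\bar G$ be the image of $G_4$ in its unitary group. The matrix coefficients are smooth on $\bar G$, and $\Delta$ acts on them as a scalar $-\lambda$, by Schur's lemma.

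Haar measure has full support, so the range of $(h_1,\ldots,h_4)$ is the support of its law. Since $\bar G$ has finitely many components, $h_1$ is not locally constant. Hence $\lambda>0$. □

**Lemma 3.3:** *There is a symmetric polynomial $c(u,u')$, affine in each variable, such that $\langle\nabla h_i,\nabla h_j\rangle=c(h_i,h_j)$ on $\bar G$ for $i\neq j$.*

*Proof:* Translations are isometries. So these inner products are right-$H$-invariant, and inherit the left invariances of the functions involved. By (3.3), $|\nabla h_1|^2$ is a function of $X_1$.

The sum $h_1+h_2=t-h_3-h_4$ is invariant under both $G_{\{1,2\}}$ and $G_{\{3,4\}}$. Thus $|\nabla(h_1+h_2)|^2$ is a function of $(X_1,X_2)$, and also a function of $(X_3,X_4)$. These pairs are conditionally independent given $h_1+h_2$. So $|\nabla(h_1+h_2)|^2=B(h_1+h_2)$ a.s., for some bounded $B$. By permuting, the same functions serve for the other indices.

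Since $\sum\nabla h_i=0$,

$$\sum_{i=1}^4|\nabla h_i|^2=B(h_1+h_2)+B(h_1+h_3)+B(h_2+h_3).$$

By Lemma 3.1, $|\nabla h_i|^2=\psi(h_i)$ with $\psi$ bounded. Apply $\partial^2/\partial u_1\partial u_2$ to the resulting identity on $\Omega_t$, to get $\psi''(u_4)=B''(u_1+u_2)$. A further derivative in $u_3$ shows that both sides are constant. So $\psi$ and $B$ are polynomials of degree at most two, with the same quadratic coefficient. Take

$$2c(u,u')=B(u+u')-\psi(u)-\psi(u').$$

The required equality holds a.e., and then everywhere by continuity. □

*Proof of Theorem 3.1:* By Lemma 3.2, $I$ is not the whole line. After an affine change of $h$, it is $(0,1)$ or $(0,\infty)$.

Suppose $I=(0,1)$, and take a good $t$ in $(1,3)$. Then $h_1$ attains its minimum $0$ and its maximum $1$, and on each of these two level sets $h_2$ ranges over a nondegenerate interval. The gradient of $h_1$ vanishes there. So $c(0,\cdot)=c(1,\cdot)=0$, and $c=0$. But then

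$$|\nabla h_1|^2=-\sum_{j>1}c(h_1,h_j)=0,$$

a contradiction.

So $I=(0,\infty)$. Take any good $t$. The argument at the minimum gives $c(u,u')=-\kappa uu'$. Then $|\nabla h_1|^2=\kappa h_1(t-h_1)$, so $\kappa>0$. Put $w_i=h_i/t$ and $s=\lambda/(4\kappa)>0$. Then

$$\langle\nabla w_i,\nabla w_j\rangle=\kappa(\delta_{ij}w_i-w_iw_j),\qquad \Delta w_i=\kappa s(1-4w_i). \tag{3.4}$$

Let $D$ be the Hessian of $w_1$ at a point where $w_1=0$. Taking Hessians in $|\nabla w_1|^2=\kappa w_1(1-w_1)$ gives $2D^2=\kappa D$. So the nonzero eigenvalues of $D$ equal $\kappa/2$. The trace of $D$ is $\kappa s$, by (3.4). Hence $s=m/2$, where $m$ is the rank of $D$.

Next, let $w^k$ be a monomial of degree $|k|\geq1$, and let $e_i$ be the $i$-th unit multi-index. The integral of $\Delta w^k$ over $\bar G$ vanishes. By (3.4), this says

$$|k|\,(4s+|k|-1)\,E\,w^k=\sum_i k_i(s+k_i-1)\,E\,w^{k-e_i}.$$

This recursion determines the moments. Its solution is $E\,w^k=\prod_i(s)_{k_i}/(4s)_{|k|}$, in terms of rising factorials. So $w$ has the Dirichlet distribution with all four parameters equal to $s$.

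Thus $\prod p(u_i)$ is proportional to $\prod u_i^{s-1}$ a.e. on $\Omega_t$. Take logarithms and use Lemma 3.1:

$$p(u)=\text{const}\cdot u^{m/2-1}e^{-\theta u}\quad\text{a.e. on }(0,t).$$

The constants are determined by $p$ near $0$, so they do not depend on $t$. Let $t\to\infty$ through good values. Integrability forces $\theta>0$. □

## 4. Mathematical appendix

Return to a symmetry $G$ of the connected manifold $M$. The argument has three stages. Lemmas 4.1–2 construct an invariant connection which respects the product structure of $M^n$. Lemmas 4.3–5 use it to split off $V$. Lemmas 4.6–7 deal with what remains. The plan resembles that of de Rham's decomposition theorem, except that no invariant product metric is available.

Three classical results will be used. For the first see Curtis and Reiner (1962, Section 36); for the others see Feller (1971, Section XV.8).

- *Jordan:* every finite group of invertible complex $D\times D$ matrices has an abelian normal subgroup of index at most $J(D)$, where $J(D)$ depends only on $D$.
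- *Kac–Bernstein:* if $A,B$ are independent real variables and $A+B$, $A-B$ are independent, then $A$ and $B$ are normal.
- *Cramér:* if a sum of two independent real variables is normal, so is each term.

Call the $n$ factors of $M^n$ *sites*. By (1.1–2), a member of $G_n$ may be applied to any $n$ sites of a larger product. In particular, if $g\in G_n$ then $g\times\cdots\times g$, with $m$ factors, is in $G_{mn}$.

Let $P_i$ be the projection of the tangent bundle of $M^n$ onto the tangent space at site $i$. Let

$$\Pi_n=\{g_*P_i: g\in G_n,\ i\le n\},$$

where $g_*$ denotes transport by $g$. Let $\mathfrak g_n$ be the Lie algebra of $G_n$, viewed as a space of complete vector fields on $M^n$. Extending by zero, $\Pi_n\subset\Pi_{n+1}$ and $\mathfrak g_n\subset\mathfrak g_{n+1}$. Put $\mathfrak g=\bigcup\mathfrak g_n$.

**Lemma 4.1:** (a) *$M^n$ has a $G_n$-invariant Riemannian metric for which the $P_i$ are self-adjoint.*

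(b) *$M^n$ has a $G_n$-invariant torsion-free connection whose Christoffel symbols, in product charts, vanish unless all three indices belong to the same site. In particular, the $P_i$ are parallel.*

*Note:* The connection need not preserve the metric.

*Proof:* (a) By averaging, choose a $G_{2n}$-invariant metric on $M^n\times M^n$. For tangent vectors $u,u'$ at $x\in M^n$, define $\langle u,u'\rangle$ as the inner product of $(u,-u)$ and $(u',-u')$ at $(x,x)$. This is $G_n$-invariant, because $g\times g\in G_{2n}$. Exchanging the two copies of site $i$ fixes $(x,x)$ and replaces $u$ by $(1-2P_i)u$. So $1-2P_i$ is orthogonal, and $P_i$ is self-adjoint.

(b) Let $\tilde\nabla$ be the Levi-Civita connection of a $G_{3n}$-invariant metric on $(M^n)^3$. For a vector field $A$ on $M^n$, write $A^{(p)}$ for its lift to the $p$-th copy. Let $(c_1,c_2,c_3)=(2,-1,-1)$, so that $\sum c_p=0$ and $\sum c_p^3=6$. Define

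$$(\nabla_AB)(x)=\frac16\sum_{p,q,l=1}^3c_pc_qc_l\,\big[\tilde\nabla_{A^{(p)}}B^{(q)}\big]_l(x,x,x), \tag{4.1}$$

where $[\ \cdot\ ]_l$ is the component in the $l$-th copy.

This expression is linear over functions in $A$. If $B$ is multiplied by a function $\phi$, derivatives of $\phi$ appear only when $p=q=l$, and they add up to $(A\phi)B$. So $\nabla$ is a connection. It is torsion-free, because $[A^{(p)},B^{(q)}]=\delta_{pq}[A,B]^{(p)}$. It is $G_n$-invariant, because $g\times g\times g$ preserves $\tilde\nabla$.

Use the same product chart on all three copies. By (4.1), the Christoffel symbols are

$$\Gamma_{ab}^{e}(x)=\frac16\sum_{p,q,l}c_pc_qc_l\,\tilde\Gamma_{(a,p)(b,q)}^{(e,l)}(x,x,x).$$

Suppose $a,b,e$ do not all belong to one site. Then one of them belongs to a site $i$ containing neither of the others. Permuting the three copies of site $i$ is an isometry, which fixes $(x,x,x)$ and merely permutes the coordinates of the chart. So $\tilde\Gamma$ does not depend on the copy number attached to that index. The sum over this copy number vanishes, since $\sum c_p=0$. □

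The words "adjoint" and "parallel" will refer to these structures. Every member of $\Pi_n$ is self-adjoint and parallel. Part (b) has the following consequence:

> Along a path which holds $x_j$ fixed, parallel transport leaves the tangent vectors at site $j$ unchanged.

Since $M$ is connected, it follows that for any parallel field $a$ of endomorphisms, the block $P_iaP_j$ depends only on $x_i$ and $x_j$.

For a vector field $\xi=(\xi_1,\ldots,\xi_n)$ and $i\ne j$, let $D_j\xi_i$ be the derivative of $\xi_i$ with respect to $x_j$. This is a well-defined linear map from $T_{x_j}M$ to $T_{x_i}M$, because $\xi_i$ stays in one vector space as $x_j$ varies.

**Lemma 4.2:** *Let $\xi\in\mathfrak g_n$ and $i\ne j$. Then $D_j\xi_i$ is parallel, and depends only on $x_i$ and $x_j$. Its adjoint is $-D_i\xi_j$.*

*Proof:* The flow of $\xi$ carries $P_j$ through members of $\Pi_n$. So the Lie derivative of $P_j$ along $\xi$ is parallel and self-adjoint. In a product chart, this derivative is $P_j(D\xi)-(D\xi)P_j$, where $D\xi$ is the Jacobian matrix. Its $(i,j)$ block is $-D_j\xi_i$, and its $(j,i)$ block is $D_i\xi_j$. □

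**Lemma 4.3:** *There are a finite-dimensional Euclidean space $V$ of commuting vector fields on $M$, and a smooth map $f:M\to V$, with $df(U)=U$ for all $U\in V$, such that each $\xi\in\mathfrak g$ has the form*

$$\xi_i(x)=\zeta_i(x_i)+\sum_{j\ne i}b_{ij}f(x_j). \tag{4.2}$$

*Here $\zeta_i$ is a vector field on $M$, the $b_{ij}$ are linear maps of $V$ with $b_{ji}=-b_{ij}^T$, and the fields $b_{ij}f(x_j)$ are evaluated at $x_i$. As $\xi$ varies, the ranges of the $b_{ij}$ span $V$.*

*Proof:* Take $\xi\in\mathfrak g$ and $i\neq j$. Fix $x_j=z$, a tangent vector $w$ at $z$, and a cotangent vector $\ell$ at $z$. As functions of $x_i$,

$$(D_j\xi_i)\,w \quad\text{and}\quad \ell\circ D_i\xi_j$$

are a vector field and a one-form on $M$. Let $V$ be the span of all such fields, and $V'$ the span of all such forms. The forms are exact: $\ell\circ D_i\xi_j$ is the differential of $x_i\to\ell(\xi_j)$.

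Take finitely many of these generators. By permuting the sites of each $\xi$, arrange that $i=1$ for all of them, that they use different sites $j$, and that all the $\xi$'s lie in one $\mathfrak g_n$. Freeze $x_2,\ldots,x_n$, with each relevant $x_j$ at its prescribed value. The connection restricts to a torsion-free connection on the resulting copy of $M$. Along this copy, $w$ and $\ell$ are parallel. By Lemma 4.2, all the chosen generators are parallel too.

Thus any finite set of members of $V$ and $V'$ is parallel for some torsion-free connection on $M$. Three facts follow:

- the fields in $V$ commute;
- $\omega(U)$ is constant for $\omega\in V'$ and $U\in V$;
- a nonzero member of $V$ or $V'$ vanishes nowhere, so both spaces are finite dimensional.

Now choose the generators above so that they span $V$ and $V'$, and fix $x_1$ as well. The metric at $(x_1,\ldots,x_n)$ identifies $T_{x_1}M$ with its dual. By the adjointness in Lemma 4.2, it carries the value of each chosen generator of $V$ to the value of a member of $V'$, and conversely. So it identifies $V$ with $V'$ at $x_1$. Hence the constant pairing $\omega(U)$ is nondegenerate.

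Take dual bases $U_k$ of $V$ and $df_k$ of $V'$, and put $f=\sum f_kU_k$, regarded as a map into $V$. Then $df(U)=U$.

For $\xi\in\mathfrak g$, the map $w\to (D_j\xi_i)w$ is a one-form in the variable $x_j$, with values in $V$. Its components lie in $V'$, since every linear functional on $V$ is given by a cotangent vector at a point. So this form is $b_{ij}\,df$, for a linear map $b_{ij}$. The difference $\xi_i-\sum_{j\ne i}b_{ij}f(x_j)$ then depends only on $x_i$, which is (4.2). The ranges span $V$ by the definition of $V$.

Finally, the pairs $(b_{12},b_{21})$ form a finite-dimensional space, so they all arise from one $\mathfrak g_n$. At a point $(x,\ldots,x)$ of $M^n$, the metric is the same at every site. Restrict it to $V$, viewed as a subspace of $T_xM$. Lemma 4.2 gives $b_{21}=-b_{12}^T$, and other pairs of sites follow by permuting. □

**Lemma 4.4:** *$\mathfrak g$ contains the field $R$ whose only nonzero components are*

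$$R_1=-R_2=f(x_3)-f(x_4),\qquad R_3=-R_4=-\big(f(x_1)-f(x_2)\big).$$

*Proof:* To a finite block matrix $(b_{ij})$, associate the field with components $\sum_jb_{ij}f(x_j)$. The members of $V$ commute, and $df(U)=U$. So brackets of such fields correspond, up to sign, to commutators of matrices.

Let $\mathcal B$ be the set of all the $b_{12}$ in (4.2). This is a linear space. It contains every $b_{ij}$, and is closed under transposition.

Take $\xi\in\mathfrak g_n$ with $b_{12}=b$. Let $\tau$ exchange sites $1$ and $n+1$, and let $\tau'$ exchange sites $2$ and $n+2$. Then $(1-\tau_*)(1-\tau'_*)\xi$ is in $\mathfrak g$. This double difference kills every term of (4.2) which does not involve both sites $1$ and $2$. What remains has matrix

$$R_b(\epsilon,\epsilon')=b\otimes\epsilon\epsilon'^T-b^T\otimes\epsilon'\epsilon^T,$$

where $\epsilon=\delta_1-\delta_{n+1}$, $\epsilon'=\delta_2-\delta_{n+2}$, and $\delta_i$ is the $i$-th unit column. By permuting, the same holds for any two disjoint pairs of sites. With three disjoint pairs, multiplication gives

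$$[R_b(\epsilon,\epsilon'),R_{b'}(\epsilon',\epsilon'')]=2R_{bb'}(\epsilon,\epsilon'').$$

So $\mathcal B$ is closed under products.

Let $b_k$ be a basis of $\mathcal B$. The ranges span $V$, so $\sum b_kb_k^T\in\mathcal B$ is invertible. The identity is a polynomial without constant term in this element, and so belongs to $\mathcal B$. Take $b$ to be the identity, $\epsilon=\delta_1-\delta_2$, and $\epsilon'=\delta_3-\delta_4$. □

Call a symmetry *uncoupled* if, for every $\xi\in\mathfrak g$, each component $\xi_i$ depends only on $x_i$.

**Lemma 4.5:** *$M$ is diffeomorphic to $V\times W$, with $W$ connected, so that $f$ is the projection on $V$ and the members of $V$ generate the translations. Each $g\in G_n$ is a product $g^V\times g^W$. The maps $g^W$ form an uncoupled symmetry of $W$. For a suitable origin and inner product in $V$, all the maps $g^V$ are orthogonal.*

*Proof:* The first step is to show that the fields in $V$ are complete. Start the flow of $R$ at $(x,x,z,z',\ldots)$, and put $U=f(z)-f(z')$. The flow rotates the pair

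$$\big(f(x_1)-f(x_2),\ f(x_3)-f(x_4)\big)$$

with angular speed $2$. Hence $dx_1/dt=\cos(2t)\,U(x_1)$. Use $\frac12\sin 2t$ as a new time, for $|t|<\pi/4$. This gives an integral curve of $U$ through $x$, defined on $(-\frac12,\frac12)$. Since $x$ is arbitrary, $U$ is complete. The map $f$ is a submersion, so these $U$ fill a neighborhood of $0$ in $V$. Thus all members of $V$ are complete.

Their flows commute, and define a smooth action of the additive group $V$, with $f(U\cdot x)=f(x)+U$. Put $W=f^{-1}(0)$. Then $(U,y)\to U\cdot y$ is a diffeomorphism of $V\times W$ onto $M$, with inverse $x\to(f(x),(-f(x))\cdot x)$. In particular, $W$ is connected. Write $x_i=(v_i,y_i)$.

Fix $g\in G_n$ and $i\le n$. Place $R$ on the sites $i,n+1,n+2,n+3$, and let $\eta=g_*R\in\mathfrak g$. Then

$$\eta_{n+2}(x)=v_{n+1}-v_i(g^{-1}x).$$

By (4.2), $v_i\circ g^{-1}$ is an affine function of $v_1,\ldots,v_n$.

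The first $n$ components of $\eta$ are the image under $dg$ of the vector $v_{n+2}-v_{n+3}$ at site $i$. By (4.2), their derivatives with respect to $v_{n+2}$ are tangent to $V^n$. So $dg$ maps vectors tangent to $V^n$ into vectors tangent to $V^n$. Therefore the $W^n$-component of $g(x)$ does not depend on the $v$'s.

Thus $g=g^V\times g^W$, with $g^V$ affine. The maps $g^W$ form a symmetry of $W$, and it is uncoupled by (4.2).

For each $n$, the maps $g^V$ have a common fixed point, by compactness. It has the form $(v,\ldots,v)$, by (1.1). The possible $v$ form a nonempty affine subspace of $V$, which decreases with $n$. So some $v$ serves for all $n$; take it as the origin.

Similarly, consider the symmetric bilinear forms $q$ on $V$ for which $q\oplus\cdots\oplus q$ is invariant under all $g^V$ with $g\in G_n$. They form a linear space, which decreases with $n$ and so is eventually constant. It always contains a positive definite form, by the construction in Lemma 4.1(a) applied to an invariant inner product on $V^{2n}$. □

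**Lemma 4.6:** *If $G$ is uncoupled, the members of $\Pi_n$ commute.*

*Proof:* Fix $m\geq2$, and view $M^{mn}$ as $(M^n)^m$. Let $Z$ be the closed subgroup of $G_{mn}$ which fixes every point $(x,\ldots,x)$, $x\in M^n$. A field whose components each depend on their own site alone, and which vanishes at all these points, is zero. So $Z$ is finite.

Given $P=g_*P_i$, let $\tau$ permute the $m$ copies of site $i$ cyclically. Put

$$\sigma_P=(g\times\cdots\times g)\,\tau\,(g\times\cdots\times g)^{-1}\in Z.$$

The tangent space at $(x,\ldots,x)$ is $T_xM^n\otimes R^m$. If $\Theta$ is the cyclic shift of $R^m$, the differential of $\sigma_P$ there is

$$(1-P(x))\otimes 1+P(x)\otimes \Theta. \tag{4.3}$$

Complexify, and restrict to the eigenspace of $1\otimes\Theta$ for $\omega=e^{2\pi\sqrt{-1}/m}$. Then (4.3) becomes $1+(\omega-1)P(x)$.

So for $P,P'\in\Pi_n$, the matrices $1+(\omega-1)P(x)$ and $1+(\omega-1)P'(x)$ generate a finite group. Their size $D=n\dim M$ does not depend on $m$. Take for $m$ a prime exceeding Jordan's bound $J(D)$. Both matrices have order dividing $m$, so both lie in the abelian normal subgroup. Hence $P(x)$ and $P'(x)$ commute. □

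**Lemma 4.7:** *If $G$ is uncoupled, $M$ is diffeomorphic to a product $Y_1\times\cdots\times Y_r$ on which $G$ acts as in Theorem 1.1(b). The $r$ components are independent under every law in $\mathcal E_G$.*

*Proof:* Assume $M$ is not a point. By Lemma 4.6, each $P\in\Pi_n$ is block diagonal. Its $i$-th block depends only on $x_i$, so it is a field of projections on $M$. Any two such blocks commute, because they can be moved to site $1$ within a common $\Pi_n$.

Consider the Boolean algebra of projection fields generated by all the blocks, for all $n$. Each member, placed at any one site, is a polynomial in members of $\Pi_n$ for large $n$. It is therefore parallel, and has constant rank. So the algebra is finite. Its atoms give a splitting

$$TM=E_1\oplus\cdots\oplus E_r.$$

Write $E_{i\alpha}$ for the copy of $E_\alpha$ at site $i$. For large $n$, the projections on the $E_{i\alpha}$ are exactly the atoms of the Boolean algebra generated by $\Pi_n$. Since $G_n$ permutes $\Pi_n$,

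$$dg \text{ permutes the bundles } E_{i\alpha}, \text{ for every } g\in G_n. \tag{4.4}$$

This holds for small $n$ too, by (1.2).

It remains to show that the splitting comes from a global product. The device is a smooth version of the decomposition operations of universal algebra.

Take $m=2$ in the construction of $\sigma_P$. By (4.3) and (4.4), $\sigma_P$ exchanges the two copies of each $E_{i\alpha}$ in the range of $P$, and preserves the other bundles. Let $A$ be the set of $\alpha$ with $E_{1\alpha}$ in the range of $P$. The first site of $\sigma_P(x,x')$ is then a function $\phi_A(x_1,x_1')$, with these properties:

- $\phi_A(x,x)=x$;
- for $\alpha\notin A$, the derivative in the first argument maps $E_\alpha$ into $E_\alpha$, and the derivative in the second kills $E_\alpha$;
- for $\alpha\in A$, the same is true with the arguments interchanged.

By the definition of the $E_\alpha$, the sets $A$ which arise generate the Boolean algebra of all subsets of $\{1,\ldots,r\}$.

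Let $\kappa$ map $\{1,\ldots,r\}$ into itself. Say that a smooth map $\phi:M^r\to M$ has *type* $\kappa$ if $\phi(x,\ldots,x)=x$, and its derivative in argument $j$ maps $E_\alpha$ into $E_\alpha$ when $j=\kappa(\alpha)$, and kills $E_\alpha$ otherwise. The coordinate projections have the constant types.

If $\phi$ and $\phi'$ have types $\kappa$ and $\kappa'$, then $\phi_A(\phi,\phi')$ has the type equal to $\kappa'$ on $A$ and to $\kappa$ off $A$. The subsets along which any two attainable types can be patched in this way are closed under complements and intersections. So all subsets have this property. Hence there is a map $\phi$ whose type is the identity.

Write $x\sim_\alpha x'$ if the two points are joined by a piecewise smooth path tangent to $\bigoplus_{\beta\ne\alpha}E_\beta$. Then:

(i) $\phi(x_1,\ldots,x_r)$ is unchanged when $x_\alpha$ moves within its $\sim_\alpha$ class;

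(ii) $\phi(x_1,\ldots,x_r)\sim_\alpha x_\alpha$, as one sees by moving the other arguments to $x_\alpha$.

Fix $o\in M$, and put $p_\alpha(x)=\phi(o,\ldots,x,\ldots,o)$, with $x$ in place $\alpha$. By (i), $p_\alpha$ is constant on $\sim_\alpha$ classes. By (ii), $p_\alpha x\sim_\alpha x$. Consequently,

$$p_\alpha p_\alpha=p_\alpha,\qquad p_\alpha\phi(x_1,\ldots,x_r)=p_\alpha x_\alpha,\qquad \phi(p_1x,\ldots,p_rx)=x.$$

The image $Y_\alpha$ of the smooth retraction $p_\alpha$ is a connected submanifold. The map $(p_1,\ldots,p_r)$ is a diffeomorphism of $M$ onto $\prod Y_\alpha$, with inverse $\phi$. Since $dp_\beta$ kills $E_\alpha$ for $\beta\ne\alpha$, the bundle $E_\alpha$ corresponds to the directions along $Y_\alpha$. Now (4.4) and connectedness give the form in Theorem 1.1(b).

In these coordinates, $\phi_A(x,x')$ takes its components in $A$ from $x'$ and the others from $x$. Indeed, each component depends only on the one indicated, and $\phi_A(x,x)=x$. Let $X,X'$ be independent with law $\rho\in\mathcal E_G$. Since $\sigma_P$ preserves $\rho^{2n}$, the law of $\phi_A(X,X')$ is $\rho$. So the components in $A$ are independent of the rest. The sets with this property form a Boolean algebra, and therefore include all subsets. □

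*Proof of Theorem 1.1:* Apply Lemma 4.5, and then apply Lemma 4.7 to $W$. □

*Proof of Theorem 1.2:* Use the same decomposition. Let $\nu\in\mathcal E_G$, and let $(v_i,y_i)$ be i.i.d. with law $\nu$ on $V\times W$. The flow of $R$ fixes the $y_i$, as well as $v_1+v_2$ and $v_3+v_4$. It rotates $(v_1-v_2,\ v_3-v_4)$.

A rotation through the angle $\pi$ exchanges $v_1$ and $v_2$. So $(v_2,y_1)$ has law $\nu$, and $\nu$ is a product $\gamma\times\rho$. Next use the angle $\pi/4$. By the Kac–Bernstein theorem, every linear functional of $v_1-v_2$ is normal. By Cramér's theorem, $\gamma$ is some $N(\mu,\Sigma)$.

A map $g^V\times g^W$ preserves $\gamma^n\times\rho^n$ iff $g^V$ preserves $\gamma^n$ and $g^W$ preserves $\rho^n$. So the two parts can be treated separately.

Let $L$ be the set of $v$ such that $(v,\ldots,v)$ is fixed by all the $g^V$. Let $C$ be the set of linear maps $c$ such that $c\oplus\cdots\oplus c$ commutes with all the $g^V$. Since the $g^V$ are orthogonal, $C$ and $L$ have the stated properties. Moreover, $N(\mu,\Sigma)^n$ is invariant for all $n$ iff $\mu\in L$ and $\Sigma\in C$.

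By Lemma 4.7, $\rho=\prod\rho_\alpha$. Let $\mathcal K_n$ be the collection of maps $k:Y_\alpha\to Y_\beta$ which occur in Theorem 1.1(b) for $g\in G_n$, each labeled by its $\alpha$ and $\beta$. The collection increases with $n$, and is closed under inverses. It is closed under composition when the labels match, because a permutation of sites can be inserted between two members of $G_n$. For any product law $\rho$,

$$\rho^n \text{ is } G_n\text{-invariant iff every } k:Y_\alpha\to Y_\beta \text{ in }\mathcal K_n \text{ carries } \rho_\alpha \text{ to } \rho_\beta. \tag{4.5}$$

Call two factors equivalent if some member of $\bigcup\mathcal K_n$ joins them. Identify the factors in the $j$-th class with one representative, using fixed members of $\bigcup\mathcal K_n$. These identifications all lie in some $\mathcal K_{n_0}$.

Let $K_{j,n}$ consist of the members of $\mathcal K_n$ from the representative, say $Y_\alpha$, to itself. This is the image of the stabilizer of $(1,\alpha)$ in $G_n$, so it is a compact Lie group acting smoothly. For $n\ge n_0$, the condition in (4.5) says that the factors in class $j$ have a common law, invariant under $K_{j,n}$. This proves (1.3), with $K_j=\bigcup_nK_{j,n}$.

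For the converse, let the data in (1.3) be given, with $K_j=\bigcup_nK_{j,n}$. On $V^n$, take all orthogonal maps which commute with $c\oplus\cdots\oplus c$ for $c\in C$, and fix $(v,\ldots,v)$ for $v\in L$. On $Y_j^{m_jn}$, take the group generated by all permutations of the factors, and by $K_{j,n}$ acting on each factor. Let $G_n$ be the product of these groups. This is a symmetry, and the laws (1.3) belong to its model.

Let $\nu$ be any law in the model. Exchanging a single component between two sites shows that this component is independent of the rest. The factors $Y_j$ plainly have a common $K_j$-invariant law. The rotations used above belong to $G_4$, so the law on $V$ is some $N(\mu,\Sigma)$. The reflection equal to $1$ on $L$ and $-1$ on $L^\perp$ belongs to $G_1$, so $\mu\in L$.

Finally, let $u$ be an orthogonal map of $V$ commuting with $C$. The map which fixes $v_1+v_2$ and applies $u$ to $v_1-v_2$ belongs to $G_2$. So $\Sigma$ commutes with $u$. These $u$ span the commutant of $C$: its symmetric members are combinations of reflections, and its skew members are derivatives of one-parameter groups. By the double commutant theorem, $\Sigma\in C$. □

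*Proof of Corollary 1.1:* (a) Invariance under $K_j$ is equivalent to invariance under a countable subgroup. So each invariant law is a mixture of ergodic ones, and distinct ergodic laws are mutually singular. If there were infinitely many, varying $\rho_j$ in (1.3) would embed simplices of every dimension in $\mathcal E_G$.

(b) The integer $k$ in the definition of a finitely determined symmetry can be increased, so assume $k\ge n_0$. By (4.5), formula (1.3) remains true with the compact group $K_{j,k}$ in place of $K_j$. Each orbit of this group carries its own ergodic law. So there are finitely many orbits, as in (a). They are closed and $Y_j$ is connected, so there is only one.

(c) If $M$ is contractible, so is each $Y_j$. A compact contractible manifold without boundary is a point. □
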